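\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\G}{\Gamma}
\newcommand{\g}{\gamma}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vg}{\varphi_\gamma}
\newcommand{\est}{\beta_n^\lambda}
\newcommand{\mir}{\beta^\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
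\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}

\title[Elastic-net regularization with random weights]{Elastic-Net Regularization with Random Weights: Variable Selection under Arbitrary Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study variable selection by the Lasso and the elastic net in random-design regression, with a bounded, possibly vector-valued response and a countable dictionary of bounded features. Known guarantees for recovering the selected set restrict the correlations between the features and the size of the smallest coefficient. We prove that the signs of the population solution can be recovered without any such condition, if the weights of the $\ell_1$-penalty are drawn once at random from an explicit law. With a soft cap on the $\ell_1$-norm and regularization parameter $\la$, the population solution has $O(1/\la)$ non-zero coefficients on average, and $n$ examples determine its signs with relative error $O(1/(\la\sqrt n))$. This holds for every distribution, uniformly in the size of the dictionary and in the $\ell_2$-penalty, which may vanish. For $p$ features and excess risk $\alpha$, the relative error tends to zero when $n\gg(\log p/\alpha)^2$, and selection is exact when $n\gg(\log p/\alpha)^4$. We also show that no deterministic procedure has a comparable guarantee at any sample size, and that the stability of our coefficients under resampling is optimal among all procedures.
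\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $(X,Y)$ be an input-output pair with unknown law $P$, of which we observe $n$ independent copies $(X_i,Y_i)$. Given a dictionary of features $(\vg)_{\g\in\G}$, we look for a function $f_\be=\sum_\g\be_\g\vg$ close to the regression function $f^*(x)=\E[Y\mid X=x]$. Often the list of features used by $f_\be$ matters as much as its predictions. This is so in the analysis of gene expression, where the features are many and strongly correlated, and where lists computed from different samples are known to overlap poorly \cite{EZD}.

The theory of the Lasso \cite{Tib} and of the elastic net \cite{ZH} treats the two aims very differently. Good prediction needs no assumption on the correlations \cite{GR}. The finite-sample results on recovering the list need an irrepresentable condition or lower bounds on eigenvalues of the Gram matrix, together with a lower bound on the smallest non-zero coefficient \cite{ZY,Wai,JY,MB}. Such conditions are hard to check, and they are least plausible in the applications just mentioned.

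De Mol, De Vito and Rosasco \cite{DDR} gave a formulation of the problem that makes sense without them. Their dictionary may be infinite and linearly dependent, so that there is no true support. The target is instead defined by the penalty
\[
p_\eps(\be)=\sum_{\g\in\G}\bigl(w_\g|\be_\g|+\eps\be_\g^2\bigr).
\]
It is the minimizer $\mir$ of the expected risk plus $\la p_\eps$, or its limit $\be^\eps$ as $\la\to0$, the \emph{elastic-net representation} of $f^*$. (Empirical and population solutions are also compared in \cite{Kol}.) Assuming $\sum_\g|\vg(x)|^2\le\kappa$, they bound the $\ell_2$-distance from the estimator to $\mir$ by a quantity of order $\kappa/(\eps\la\sqrt n)$. Their analysis leaves three things open. An $\ell_2$-bound does not say which variables are selected. For $p$ features of unit size $\kappa$ is of order $p$, so the bound does not reach the regime $p\gg n$. Finally, the bound diverges as $\eps\to0$, and they argue that stability under sampling has to be bought with the $\ell_2$-term, at the expense of sparsity.

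In this paper we resolve all three points, for bounded data, by a choice of the weights $w_\g$.

\begin{defi}\label{def:w}
Fix numbers $v_\g\ge0$ and $\pi_\g>0$ with $\sum_\g\pi_\g\le1$. Let $(E_\g)$ be independent exponential random variables of mean one, and set
\[
w_\g=v_\g+\log\bigl(2+E_\g/\pi_\g\bigr).
\]
\end{defi}

The weights depend neither on the data nor on $n$ and $\la$. For $p$ features one can take $v_\g=0$ and $\pi_\g=1/p$, and then a typical weight is $\log p+O(1)$.

\begin{defi}\label{def:est}
Given $\la>0$, $\eps\ge0$ and $R>0$, let $\est$ be the minimizer over $\ell_1$ of
\begin{equation}\label{eq:functional}
\frac1n\sum_{i=1}^n|Y_i-f_\be(X_i)|^2+\la p_\eps(\be)+(\|\be\|_1-R)_+^2 .
\end{equation}
Let $\mir$ be the minimizer obtained, with the same weights, when the first term is replaced by $\E|Y-f_\be(X)|^2$.
\end{defi}

We call the last term of \eqref{eq:functional} the \emph{cap}. It has no effect when the minimizer has norm at most $R$. The ordinary weighted elastic net is the special case in which $R$ is large.

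To see why random weights should help, take two almost identical features and $\eps=0$. The Lasso prefers the one whose empirical correlation with the residual, less $\la w_\g/2$, is larger. Whatever the weights, there is a distribution for which the two population scores tie, and then sampling noise decides. But for a given distribution and random weights, a tie to within $n^{-1/2}$ has probability about $1/(\la\sqrt n)$. In fixed dimension this is an instance of generic non-degeneracy \cite{DL}. The difficulty is to keep the same estimate when infinitely many features interact through an arbitrary Gram matrix.

Our main result, Theorem~\ref{thm:main}, does so. Let $d(\be,\be')$ count the coordinates at which $\be$ and $\be'$ have different signs, with $\sgn0=0$, and put $k_\la=1+\E|\supp\mir|$. Suppose that $|\vg|\le1$ and $|Y|\le R$. If $C_0R/\sqrt n\le\la\le R$ and $\eps\la\le1$, then, \emph{for every dictionary and every distribution},
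\begin{equation}\label{eq:intro}
k_\la\le C\,\frac R\la,\qquad\qquad
\E\,d(\est,\mir)\le C\,\frac{R}{\la\sqrt n}\;k_\la ,
\end{equation}
with absolute constants $C_0$ and $C$. Expectations are over the sample and the weights. Thus the condition $n\la^2\to\infty$, which gives $\ell_2$-consistency in probability in \cite{DDR}, already makes the number of false inclusions and exclusions negligible compared with $k_\la$. If $n\la^4\to\infty$, there is no error at all with probability tending to one, uniformly in $P$. We also obtain the $\ell_2$-bound of \cite{DDR}, in expectation, without the factor $\kappa/\eps$.

For $p\ge2$ features, $R=1$ and $\eps\le1$, choose $\la$ of order $\alpha/\log p$. The estimator then predicts within $\alpha$ of the best function in the unit $\ell_1$-ball and uses $O(\log p/\alpha)$ features on average. Its relative selection error is $O(\log p/(\alpha\sqrt n))$.

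Two lower bounds complete the picture. Theorem~\ref{thm:top} shows that randomness is necessary. Any accurate deterministic procedure which selects at most half of the features is unstable on some noiseless problem with a one-term representation, however large $n$ is. This applies to the elastic net with any fixed weights and any $\eps$. So the $\ell_2$-term is neither necessary nor sufficient for selection that is both sparse and uniformly stable. Theorem~\ref{thm:low} shows that the $\ell_1$-distance between our estimates on two independent samples is the smallest possible, up to a constant, among all procedures with the same accuracy and norm bound.

Several earlier ideas are close to ours. Meinshausen and B\"uhlmann \cite{MB} introduced a Lasso with random weights. They average over the weights, and prove consistency under a sparse eigenvalue condition. Stabilizing a minimizer by a random perturbation is the principle behind \cite{KV} and objective perturbation \cite{CMS}. The change of variables in Proposition~\ref{prop:law} is familiar from \cite{CMS} and from selective inference \cite{TPM}. Craig, Huang and Panigrahi \cite{CHP} study the sensitivity of a randomized Lasso to perturbations of the response, using a leave-one-feature-out score like the one in Lemma~\ref{lem:path}. Algorithms whose output repeats when their random seed is fixed are called replicable \cite{ILPS}. General constructions of such algorithms are known \cite{Bun}, but they rely on added rounding or resampling steps and say nothing about the support of a penalized least-squares estimator. Other obstructions to stable selection appear in \cite{XCM}, for algorithms that discard duplicated features, and in \cite{SM}, under constraints on error and power. To our knowledge the bounds \eqref{eq:intro} are new, as is the determinant inequality on which they rest (Theorem~\ref{thm:det}).

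Section~\ref{sec:setting} states the assumptions and reduces the problem to a finite one. Section~\ref{sec:min} studies the minimizer when only the weights are random. Section~\ref{sec:prob} adds the sampling and contains the main theorem and the lower bounds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical setting}\label{sec:setting}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Notation and assumptions}

The inputs lie in a measurable space $\X$, and the outputs in a real separable Hilbert space $\Y$ with norm $|\cdot|$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{assumption}\label{as:1}
The set $\G$ is countable, and the features $\vg:\X\to\Y$ are measurable with $|\vg(x)|\le1$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:2}
The examples $Z_i=(X_i,Y_i)$ are i.i.d.\ with law $P$ and independent of the weights, and $|Y|\le R$ almost surely.
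\end{assumption}

Throughout, $0<\la\le R$ and $0\le\eps\la\le1$. We write $P_n$ for the empirical distribution, and $\scal{\cdot}{\cdot}_\nu$, $\|\cdot\|_\nu$ for the scalar product and norm of $L^2_\Y(\nu)$.

In the proofs we divide $Y$ and $\be$ by $R$ and the functional by $2R^2$. For $z=(x,y)$ let $r_\be(z)=y-f_\be(x)$ and $\ell_\be=\frac12|r_\be|^2$. Call a positive measure $\nu$ on $\X\times\{|y|\le1\}$ \emph{admissible} if its mass is at most $2$, and set
\[
J_\nu(\be)=\int\ell_\be\,d\nu+\tau\sum_\g w_\g|\be_\g|+\frac\mu2\|\be\|_2^2+\frac12(\|\be\|_1-1)_+^2,
\qquad \tau=\frac\la{2R},\quad\mu=\eps\la .
\]
The rescaled $\est$ and $\mir$ minimize $J_{P_n}$ and $J_P$. Since $J_\nu(0)\le1$, every minimizer satisfies
\begin{equation}\label{eq:apriori}
\|\be\|_1\le3,\qquad|r_\be|\le4 .
\end{equation}

\subsection{Optimality conditions}

For a vector $\be$ with support $S$, define
\[
g_\g=\scal{r_\be}{\vg}_\nu-\mu\be_\g,\qquad M=(\|\be\|_1-1)_+,\qquad T_\g=\sigma_\g g_\g-M .
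\]
Here $\sigma_\g\in\{\pm1\}$ is the sign of $\be_\g$ if $\g\in S$ and the sign of $g_\g$ otherwise, with $\sigma_\g=1$ if both vanish. These quantities depend on $\be$ and $\nu$ but not on the weights. By convexity, $\be$ minimizes $J_\nu$ if and only if
\begin{equation}\label{eq:kkt}
T_\g=\tau w_\g\quad(\g\in S),\qquad\qquad T_\g\le\tau w_\g\quad(\g\notin S).
\end{equation}
In particular, at a minimizer $T_\g=|g_\g|-M$ for every $\g$.

\begin{lemma}\label{lem:red}
The set $\G_w=\{\g:\tau w_\g\le1\}$ has finite expected size. For an admissible probability measure $\nu$, the following statements hold almost surely.
\begin{enumerate}
\item $J_\nu$ has a unique minimizer. It is supported in $\G_w$, and it does not change if $\G$ is replaced by a subset containing $\G_w$.
\item As $\mu\downarrow0$, the minimizer converges to the one for $\mu=0$, and eventually has the same signs.
\end{enumerate}
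\end{lemma}

\begin{proof}
We have $\Pb(w_\g\le x)\le\pi_\g e^x$, so $\E|\G_w|\le e^{1/\tau}$. A minimizer over any sub-dictionary has $\|r_\be\|_\nu\le1$, hence $T_\g\le1$ for all $\g$. By \eqref{eq:kkt}, the minimizers over any set containing $\G_w$ are exactly the minimizers over $\G_w$. These exist by coercivity.

Fix all the weights except $w_\g$. The minimum value is a concave function of $w_\g$, and $\tau|\be_\g|$ is a supergradient for every minimizer $\be$. A concave function is differentiable off a countable set. So almost surely all minimizers have the same $|\be_\g|$ for every $\g$. They form a convex set, and therefore coincide.

Compactness and uniqueness give the convergence as $\mu\downarrow0$. If the limit has $\be_\g=0$, it is the minimizer over $\G\setminus\{\g\}$, which does not depend on $w_\g$. Hence almost surely $T_\g<\tau w_\g$, and this strict inequality persists for small $\mu$.
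\end{proof}

By Lemma~\ref{lem:red} and dominated convergence, it suffices to prove Theorem~\ref{thm:main} when $\G$ is finite and $\mu>0$, since its constants depend on neither. (The comparison vector in \eqref{eq:oracle} is truncated along with $\G$.) \emph{Until the end of the proof of that theorem, the proofs and auxiliary statements assume that $\G$ is finite and $\mu>0$.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimization with random weights}\label{sec:min}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the measure $\nu$ is admissible and not random.

\subsection{Law of the minimizer}

We need a slightly larger family of weights. For $c\in[1,2]$, let $\Pb_c$ and $\E_c$ refer to
\[
w_\g=v_\g+\log(c+E_\g/\pi_\g),
\]
so that $\Pb=\Pb_2$. For a vector $\be$ with support $S$, put $\chi=\one\{\|\be\|_1>1\}$ and
\begin{gather*}
a_\g=\pi_\g\,e^{T_\g/\tau-v_\g},\qquad A=\sum_{\g\in\G}a_\g,\qquad N=|S|+A,\\
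H=\bigl(\scal{\vg}{\varphi_{\g'}}_\nu\bigr)_{\g,\g'\in S}+\mu I+\chi\,\sigma_S\sigma_S^{\top}.
\end{gather*}
The number $a_\g/\tau$ bounds the hazard rate of $\tau w_\g$ at $T_\g$, so $a_\g$ measures how close the feature $\g$ is to being selected. The matrix $H$ is the Hessian on the support, and $\Tr H\le4|S|$. We write $\|x\|_H^2=\scal{x}{Hx}$. If $S$ is empty, $\det H=1$ and $\Tr H^{-1}=0$. Under an expectation sign, all these quantities are evaluated at the minimizer.

Let $d\be$ be the sum, over $S\subset\G$, of the Lebesgue measures on the coordinate subspaces $\R^S$, the empty set contributing a unit mass at the origin.

\begin{prop}\label{prop:law}
Under $\Pb_c$, the minimizer of $J_\nu$ has density
\begin{equation}\label{eq:law}
q_{\nu,c}(\be)=\det H\;\prod_{\g\in S}\frac{a_\g}\tau\,\one\{a_\g>c\pi_\g\}\;\prod_{\g\in\G}e^{-(a_\g-c\pi_\g)_+}
\end{equation}
with respect to $d\be$. The last product lies between $e^{-A}$ and $e^{2-A}$.
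\end{prop}

\begin{proof}
Fix $S$ and the signs $\sigma_S$. On the corresponding orthant, $\be\mapsto(-\sigma_\g T_\g)_{\g\in S}$ is the gradient of a strongly convex, piecewise quadratic function with Hessian $H$. So $\be\mapsto(T_\g)_{\g\in S}$ is injective, with Jacobian determinant $\pm\det H$. Moreover $\Pb_c(\tau w_\g\ge T_\g)=e^{-(a_\g-c\pi_\g)_+}$, and the density of $\tau w_\g$ at $T_\g$ is this number times $\tau^{-1}a_\g\one\{a_\g>c\pi_\g\}$. Now use \eqref{eq:kkt}, independence and a change of variables. The last claim follows from $c\sum_\g\pi_\g\le2$.
\end{proof}

\subsection{Sparsity and conditioning}

The next inequality takes the place of all assumptions on the Gram matrix. The idea is to compare \eqref{eq:law} with the same expression for a problem with a larger $\ell_2$-penalty, whose total mass is also bounded.

\begin{theo}\label{thm:det}
Let $c\in[1,2]$ and $h\ge0$. Let $\theta:\G\times\{\pm1\}\to(0,1]$ be any function, and write $\theta_\g=\theta(\g,\sigma_\g)$. Then
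\begin{equation}\label{eq:det}
\E_c\Bigl[\det(I+hH^{-1})\prod_{\g\in S}\theta_\g\;\exp\Bigl(\sum_{\g\in\G}(1-\theta_\g)a_\g\Bigr)\Bigr]\le e^{4+3h/\tau}.
\end{equation}
\end{theo}

\begin{proof}
For $\sigma=\pm1$ let
\[
w'_\g(\sigma)=v_\g+\log\frac{E_\g}{\theta(\g,\sigma)\pi_\g}.
\]
Let $J'$ be $J_\nu$ with $\mu$ replaced by $\mu+h$ and $w_\g|\be_\g|$ replaced by $w'_\g(\sigma_\g)|\be_\g|$. Some weights may now be negative. Call $\be$ \emph{critical} if
\[
T_\g-h|\be_\g|=\tau w_\g'(\sigma_\g)\quad(\g\in S),\qquad
\sigma g_\g-M\le\tau w'_\g(\sigma)\quad(\g\notin S,\ \sigma=\pm1).
\]
At a critical point all the directional derivatives of $J'$ are non-negative.

Outside $\G_-=\{\g:E_\g<\pi_\g\}$ both weights are non-negative. Hence $J'$ is strictly convex on each of the $2^{|\G_-|}$ closed cones obtained by prescribing the signs of the coordinates in $\G_-$. These cones cover $\R^\G$, and each contains at most one critical point. The expected number of critical points is thus at most $\prod_\g(1+\pi_\g)\le e$.

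We can also compute this number orthant by orthant, as in Proposition~\ref{prop:law}. The Jacobian is $\det(H+hI)$. An index $\g\in S$ contributes the density $\tau^{-1}a'_\g e^{-a'_\g}$, where $a'_\g=\theta_\g a_\g e^{-h|\be_\g|/\tau}\le\theta_\g a_\g$. An index $\g\notin S$ contributes the probability
\[
\exp\Bigl(-\max_{\sigma=\pm1}\theta(\g,\sigma)\,\pi_\g\, e^{(\sigma g_\g-M)/\tau-v_\g}\Bigr)\ge e^{-\theta_\g a_\g-\pi_\g}.
\]
Therefore
\[
\int\det(H+hI)\,e^{-h\|\be\|_1/\tau}\prod_{\g\in S}\frac{\theta_\g a_\g}\tau\;\exp\Bigl(-\sum_{\g\in\G}\theta_\g a_\g\Bigr)\,d\be\le e^2 .
\]
Finally, $q_{\nu,c}\le e^{2-A}\det H\prod_{\g\in S}(a_\g/\tau)$, and the minimizer has $\|\be\|_1\le3$. This gives \eqref{eq:det}.
\end{proof}

\begin{corollary}\label{cor:mom}
For every $c\in[1,2]$,
\begin{gather}
\E_c|S|\le4\,\E_c\Tr H^{-1}\le C/\tau,\label{eq:m1}\\
\E_cN\le3\,\E_c|S|+8,\label{eq:m2}\\
\E_c\bigl[(1+\Tr H^{-1})\,e^{N/2}\bigr]\le e^{175/\tau}.\label{eq:m3}
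\end{gather}
\end{corollary}

\begin{proof}
We have $|S|^2\le\Tr H\,\Tr H^{-1}$ and $\det(I+\tau H^{-1})\ge\tau\Tr H^{-1}$. So \eqref{eq:m1} follows from \eqref{eq:det} with $\theta=1$ and $h=\tau$.

With $\theta=\frac12$ and $h=0$ we get $\E_ce^{A/2-|S|}\le e^4$, and Jensen's inequality gives \eqref{eq:m2}.

For \eqref{eq:m3}, suppose that $S$ is not empty and let $x_1$ be the smallest eigenvalue of $H$. The other eigenvalues, if any, have mean at most $8$, and $x\mapsto\log(1+56/x)$ is convex and decreasing. Hence
\[
\det(I+56H^{-1})\ge(1+1/x_1)\,8^{|S|-1}\ge\tfrac18(1+\Tr H^{-1})\,4^{|S|}.
\]
The inequality between the outer terms also holds for empty $S$. Apply \eqref{eq:det} with $\theta=\frac12$ and $h=56$, and use $\tau\le1$.
\end{proof}

Inequality \eqref{eq:det} with $h=0$ is the exponential bound one would have if $S$ were a Poisson sample with intensity $(a_\g)$. Consequently, a linear functional that is small on the selected features is small, on average, on those that are close to being selected. The proof uses the PAC-Bayesian margin argument of \cite{LS}.

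\begin{lemma}\label{lem:pac}
Let $\phi(\g,\sigma)$, for $\g\in\G$ and $\sigma=\pm1$, be non-random vectors of norm at most $2$ in a Hilbert space, and write $\phi_\g=\phi(\g,\sigma_\g)$. For every random vector $u$ in this space, however it depends on the weights,
\[
\E\sum_{\g\in\G}a_\g|\scal{\phi_\g}{u}|\le C\,\E\Bigl[\sum_{\g\in S}|\scal{\phi_\g}{u}|+1+|S|+\|u\|^2\Bigr].
\]
\end{lemma}

\begin{proof}
After projecting $u$, we may assume that the space is finite-dimensional. Fix $x\ge1$, and for a vector $b$ put
\[
F(b)=\sum_{\g\in\G}\bigl(\tfrac12a_\g-\one\{\g\in S\}\bigr)\,\one\{|\scal{\phi_\g}{b}|>2x\}.
\]
Apply \eqref{eq:det} with $h=0$, taking $\theta(\g,\sigma)=\frac12$ if $|\scal{\phi(\g,\sigma)}{b}|>2x$ and $\theta(\g,\sigma)=1$ otherwise. This gives $\E e^{F(b)}\le e^4$ for each fixed $b$.

Let $G$ be an independent centered Gaussian vector with covariance $x^{4/3}I/16$, and put $W_x=\E_Ge^{F(G)}$. Then $\E W_x\le e^4$. For given weights, the relative entropy of $u+G$ with respect to $G$ is $8x^{-4/3}\|u\|^2$, so the Donsker--Varadhan inequality gives
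\[
\E_GF(u+G)\le8x^{-4/3}\|u\|^2+\log W_x .
\]
By the fourth moment bound, $\Pb_G(|\scal{\phi_\g}{G}|>x)\le\frac12x^{-4/3}$. It follows that
\begin{multline*}
\tfrac14\sum_{\g\in\G}a_\g\one\{|\scal{\phi_\g}{u}|>3x\}\\
\le\sum_{\g\in S}\one\{|\scal{\phi_\g}{u}|>x\}+\frac{|S|+8\|u\|^2}{x^{4/3}}+\log(1+W_x).
\end{multline*}
The left side vanishes for $x>\|u\|$. We may therefore multiply the last term by $(\|u\|/x)^{3/2}$. By Young's inequality it is then at most
\[
x^{-3/2}\bigl(\|u\|^2+\log^4(1+W_x)\bigr)\le x^{-3/2}\bigl(\|u\|^2+24W_x\bigr).
\]
Integrate over $x\in[1,\infty)$ and take expectations. To conclude, use $|y|\le3+3\int_1^\infty\one\{|y|>3x\}\,dx$ and bound $\E A$ by \eqref{eq:m2}.
\end{proof}

\subsection{Dependence on the measure}

Now let $\nu_s=\nu_0+s\omega$, $s\in[0,1]$, be a segment of admissible measures. Let $\be_s$ minimize $J_{\nu_s}$, the weights being the same for all $s$. All quantities are evaluated at $(\nu_s,\be_s)$, and a dot denotes the derivative in $s$. Put
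\[
\zeta_\g=\int\scal{r_\be}{\vg}\,d\omega,\qquad
\LL=\int_0^1\sum_{\g\in\G}|\dot a_\g|\,ds=\frac1\tau\int_0^1\sum_{\g\in\G}a_\g|\dot T_\g|\,ds .
\]
We call $\LL$ the \emph{length} of the segment.

\begin{lemma}\label{lem:path}
The functions $\be_s$, $T_\g$ and $a_\g$ are Lipschitz in $s$. For almost every $s$, the vector $\dot\be$ is supported in $S$, we have $\dot T_\g=0$ for $\g\in S$, and
\begin{gather}
H\dot\be=\zeta_S,\qquad\dot M=\chi\scal{\sigma_S}{\dot\be},\label{eq:vel}\\
\dot T_\g=\sigma_\g\bigl(\zeta_\g-\scal{\vg}{f_{\dot\be}}_{\nu_s}-\mu\dot\be_\g\bigr)-\dot M\qquad(\g\in\G).\label{eq:Tdot}
\end{gather}
Moreover,
\begin{equation}\label{eq:flip}
\E\,d(\be_0,\be_s)\le\E\,\LL\qquad\text{for all }s\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Strong convexity gives $\mu\|\be_s-\be_{s'}\|_2^2\le|s-s'|\,\bigl|\int(\ell_{\be_s}-\ell_{\be_{s'}})\,d\omega\bigr|$. With \eqref{eq:apriori}, this shows that $\be_s$ is Lipschitz, and hence so are $T_\g=|g_\g|-M$ and $a_\g$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this to $\be_\g$, $M$ and $g_\g$, we find that $\dot\be$ is supported in $S$, and we obtain the formulas for $\dot M$ and $\dot T_\g$. For $\g\in S$, the identity $T_\g=\tau w_\g$ holds in a neighborhood of $s$. So $\dot T_\g=0$ on $S$, which is the equation $H\dot\be=\zeta_S$.

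To prove \eqref{eq:flip}, fix $\g$ and all the weights except $w_\g$. Let $T^\circ(s)$ and $a^\circ(s)$ be the values of $T_\g$ and $a_\g$ at the minimizer of $J_{\nu_s}$ under the constraint $\be_\g=0$. They do not depend on $w_\g$. By \eqref{eq:kkt}, $(\be_s)_\g=0$ if and only if $\tau w_\g\ge T^\circ(s)$, and in this case the two minimizers coincide.

If the sign of $(\be_s)_\g$ is not constant, then by continuity this coordinate vanishes for some $s$ but not for all $s$. Thus $\tau w_\g$ lies in the range of $T^\circ$. The hazard rate of $\tau w_\g$ at $T^\circ$ is at most $a^\circ/\tau$, so this event has probability at most
\[
\int_0^1\frac{a^\circ(s)}\tau\,|\dot T^\circ(s)|\;\Pb\bigl(\tau w_\g>T^\circ(s)\bigr)\,ds .
\]
When $\tau w_\g>T^\circ(s)$, we have $a_\g=a^\circ$ near $s$, and $|\dot a_\g|=a^\circ|\dot T^\circ|/\tau$. The integral is therefore at most the expectation over $w_\g$ of $\int_0^1|\dot a_\g|\,ds$. Average over the other weights and sum over $\g$.
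\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error estimates}\label{sec:prob}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Expectations are now taken over both the sample and the weights. The results of Section~\ref{sec:min} apply conditionally on the sample. We join the population to the sample by the segment
\[
P_t=(1-t)P+tP_n,\qquad 0\le t\le1,
\]
whose length we have to bound. Let $\be_t$ minimize $J_{P_t}$, and put
\[
\rho=\frac1{\tau\sqrt n},\qquad K=1+\sup_{0\le t\le1}\E|\supp\be_t| .
\]
We assume that $\rho$ is smaller than a suitable absolute constant. This is the condition $\la\sqrt n\ge C_0R$.

\subsection{Influence of one example}

When $\mu$ is small, one example can have leverage close to one, and deleting it can then move the minimizer a long way. The determinant in \eqref{eq:law} makes this correspondingly unlikely. The same cancellation is known in volume sampling \cite{DW}.

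A superscript $(i)$ means that $Z_i$ has been replaced by an independent copy, with the weights unchanged.

\begin{prop}\label{prop:one}
Let $t\in[0,1]$, and let $Q_\g=a_\g+\one\{\g\in S\}$ be evaluated at $(P_t,\be_t)$. For every $i\le n$,
\begin{gather}
\E\sum_{\g\in\G}|Q_\g-Q_\g^{(i)}|\le\frac{CK}{n\tau},\label{eq:o1}\\
\E\|\be_t-\be_t^{(i)}\|_2^2\le\frac C{n^2\tau}.\label{eq:o2}
\end{gather}
Furthermore,
\begin{equation}\label{eq:o3}
\E\int\ell_{\be_1}\,d(P-P_n)\le\frac{CK}n .
\end{equation}
\end{prop}

\begin{proof}
Add an independent example $Z_{n+1}$. With $\eta=t/n$, put
\[
\nu^+=(1-t)P+\eta\sum_{j=1}^{n+1}\delta_{Z_j},\qquad \nu_{i,s}=\nu^+-(1-s)\,\eta\,\delta_{Z_i}\quad(0\le s\le1).
\]
Each $\nu_{i,0}$ has the law of $P_t$. We estimate the velocities along these $n+1$ segments. We write $\Av$ for the average over $i=1,\dots,n+1$.

\smallskip
\emph{Step 1: estimates at a fixed vector.}
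Fix the examples, $s\in(0,1]$, and a vector $\be$ with support $S$ and $\|\be\|_1\le3$. Let $H$ and $H_+$ be the matrices attached to $\be$ by $\nu_{i,s}$ and $\nu^+$. Define $\dot\be$ and $\dot T_\g$ by the formulas \eqref{eq:vel} and \eqref{eq:Tdot}. Let $\Phi_i:\R^S\to\Y$ be the map $b\mapsto f_b(X_i)$, and put
\[
L_i=\eta\,\Phi_iH_+^{-1}\Phi_i^*,\qquad D_i=I-(1-s)L_i .
\]
Since $\eta\sum_i\Phi_i^*\Phi_i\le H_+$, we have $0\le L_i\le I$ and
\begin{equation}\label{eq:lev}
\sum_i\Tr L_i\le|S|,\qquad \eta^2\Av|\Phi_iH_+^{-1}b|^2\le n^{-2}\scal{b}{H_+^{-1}b}\quad(b\in\R^S).
\end{equation}
From $H=H_+-(1-s)\eta\,\Phi_i^*\Phi_i$ and $\zeta_S=\eta\,\Phi_i^*r_\be(Z_i)$ we get
\[
\det H=\det H_+\,\det D_i,\qquad \dot\be=\eta\,H_+^{-1}\Phi_i^*D_i^{-1}r_\be(Z_i).
\]
The operator $D_i$ is a finite-rank perturbation of $I$ with spectrum in $[s,1]$. Hence $\det D_i\,\|D_i^{-1}\|\le1$ and $\det D_i\,\|D_i^{-1}\|^2\le1/s$. With \eqref{eq:lev} and $|r_\be|\le4$, this gives, for every $b\in\R^S$ not depending on $i$,
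\begin{equation}\label{eq:b}
\begin{aligned}
\Av\bigl[\det D_i\,|\scal b{\dot\be}|\bigr]&\le\frac4n\scal b{H_+^{-1}b}^{1/2},\\
\Av\bigl[\det D_i\,\scal b{\dot\be}^2\bigr]&\le\frac{16}{sn^2}\scal b{H_+^{-1}b}.
\end{aligned}
\end{equation}

For $\g\in S$ we have $\dot T_\g=0$. For $\g\notin S$, let $b_\g=(\scal{\vg}{\varphi_{\g'}}_{\nu^+})_{\g'\in S}$. Then
\[
|\dot T_\g|\le4\eta+|\scal{b_\g}{\dot\be}|+\eta|\Phi_i\dot\be|+|\scal{\chi\sigma_S}{\dot\be}| .
\]
By the Cauchy--Schwarz inequality, $\scal b{H_+^{-1}b}\le2$ both for $b=b_\g$ and for $b=\chi\sigma_S$. Also $\Phi_i\dot\be=L_iD_i^{-1}r_\be(Z_i)$ and $\|\dot\be\|_H^2=\eta\scal{r_\be(Z_i)}{\Phi_i\dot\be}$. Using \eqref{eq:lev} and \eqref{eq:b}, and summing the second line of \eqref{eq:b} over a basis, we obtain
\begin{equation}\label{eq:three}
\begin{gathered}
\Av\bigl[\det D_i\,|\dot T_\g|\bigr]\le\frac{18}n,\qquad
\Av\bigl[\det D_i\,\|\dot\be\|_H^2\bigr]\le\frac{16|S|}{n^2},\\
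\Av\bigl[\det D_i\,\|\dot\be\|_2^2\bigr]\le\frac{16\Tr H_+^{-1}}{sn^2}.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: change of measure.}
Put $\delta=4/(n\tau)=4\rho^2\tau$ and $c=2e^{-\delta}\in[1,2]$. At a fixed $\be$ as above, passing from $\nu_{i,s}$ to $\nu^+$ changes each $T_\g$ by at most $4/n$. So it changes each $a_\g$ by a factor between $e^{-\delta}$ and $e^\delta$. Proposition~\ref{prop:law} gives
\[
q_{\nu_{i,s},2}(\be)\le e^2\,\det D_i\;e^{\delta N_+}\,q_{\nu^+,c}(\be),
\]
where $N_+$ is computed with $\nu^+$. By exchangeability, an expectation along the $i$th segment does not depend on $i$. We may thus average over $i$ and use \eqref{eq:three}. For each $i$ and almost every $s$,
\begin{equation}\label{eq:UV}
\E\sum_{\g\in\G}|\dot a_\g|\le\frac{CU}{n\tau},\qquad
\E\|\dot\be\|_H^2\le\frac{CU}{n^2},\qquad
\E\|\dot\be\|_2^2\le\frac{CV}{sn^2}.
\end{equation}
Here $U=\E_c[N_+e^{\delta N_+}]$ and $V=\E_c[e^{\delta N_+}\Tr H_+^{-1}]$, both evaluated at the minimizer $\be^+$ of $J_{\nu^+}$.

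\smallskip
\emph{Step 3: bounds for $U$ and $V$.}
Let $N_0=700/\tau$. As $\rho$ is small, $\delta N_0\le1$, and in particular $\delta\le1/8$. On the event $N_+>N_0$,
\[
e^{\delta N_+}\le N_+e^{\delta N_+}\le8e^{N_+/4}\le8e^{N_+/2-175/\tau}.
\]
By \eqref{eq:m3}, this event contributes at most $8$ to each of $U$ and $V$. On its complement $e^{\delta N_+}\le e$. Hence $V\le C/\tau$ by \eqref{eq:m1}.

The exponential law has no memory, so $\Pb_2$ is $\Pb_c$ conditioned on the event that $w_\g>v_\g+\log2$ for all $\g$. This event fails with probability at most $2-c\le2\delta$. Put $k^+=1+\E|\supp\be^+|$. By \eqref{eq:m2},
\[
U\le8+e\,(\E N_++2\delta N_0)\le Ck^+ .
\]
On the other hand, \eqref{eq:flip} and \eqref{eq:UV} give $k^+\le K+CU/(n\tau)\le K+C\rho^2k^+$. Thus $k^+\le2K$ and $U\le CK$.

\smallskip
\emph{Step 4: conclusion.}
To replace $Z_i$ by $Z_{n+1}$, go from $\nu_{n+1,0}=P_t$ to $\nu^+$, and from there to $\nu_{i,0}$. The first bound in \eqref{eq:UV}, together with \eqref{eq:flip}, gives \eqref{eq:o1}. The third gives \eqref{eq:o2} by Minkowski's inequality, since $s^{-1/2}$ is integrable.

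For \eqref{eq:o3}, take $t=1$ and follow the quantity
\[
\ell_\be(Z_{n+1})-\frac1n\sum_{j=1}^n\ell_\be(Z_j)
\]
along the segment $\nu_{n+1,s}$. At $s=0$ its expectation is the left side of \eqref{eq:o3}. At $s=1$ its expectation is zero by symmetry. The derivative of the first term is $-n\|\dot\be\|_H^2$. That of the second is at most $4\|f_{\dot\be}\|_{P_n}\le4\|\dot\be\|_H$ in absolute value. The second bound in \eqref{eq:UV} now gives \eqref{eq:o3}, because $K\ge1$.
\end{proof}

\subsection{Consistency of the selected variables}

We state the main result in the original units, for countable $\G$ and $\eps\ge0$. Recall that $k_\la=1+\E|\supp\mir|$. Let $\tilde\be_n^\la$ be the estimator computed from a second, independent sample with the same weights.

\begin{theo}\label{thm:main}
There are absolute constants $C_0$ and $C$ with the following property. Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, that $C_0R/\sqrt n\le\la\le R$, and that $0\le\eps\la\le1$. Then
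\begin{gather}
k_\la\le CR/\la,\qquad\E|\supp\est|\le2k_\la,\label{eq:sparse}\\
\Pb\bigl(\sgn\est\ne\sgn\mir\bigr)\le\E\,d(\est,\mir)\le C\,\frac R{\la\sqrt n}\,k_\la,\label{eq:sign}\\
\E\|\est-\mir\|_2+\E\|\est-\tilde\be_n^\la\|_1\le CR\sqrt{\frac{Rk_\la}{\la n}}\le\frac{CR^2}{\la\sqrt n}.\label{eq:coef}
\end{gather}
Moreover, for every non-random $\be$ with $\|\be\|_1\le R$,
\begin{equation}\label{eq:oracle}
\E\bigl[\|f_{\est}-f^*\|_P^2+\la p_\eps(\est)\bigr]\le\|f_\be-f^*\|_P^2+\la\,\E p_\eps(\be)+\frac{CR^2k_\la}n .
\end{equation}
\end{theo}

\begin{proof}
We use the rescaled problem and the segment $P_t$, for which $\omega=P_n-P$. Put $\dot f=f_{\dot\be}$ and $\Delta_t=f_{\be_t}-f_{\be_0}$.

\smallskip
\emph{Step 1: energy.}
Let $\DD=\int_0^1\|\dot\be\|_H^2\,dt$. By \eqref{eq:vel},
\[
\frac d{dt}\int\ell_{\be_t}\,d\omega=-\scal{\zeta_S}{\dot\be}=-\|\dot\be\|_H^2 .
\]
The vector $\be_0$ is independent of the sample, so $\E\int\ell_{\be_0}\,d\omega=0$. Hence \eqref{eq:o3} gives
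\begin{equation}\label{eq:energy}
\E\,\DD\le CK/n .
\end{equation}
If $\be$ minimizes $J_\nu$, then $J_\nu(\be')-J_\nu(\be)\ge\frac12\|f_{\be'}-f_\be\|_\nu^2$ for all $\be'$. Adding this inequality for $\nu=P$ and for $\nu=P_t$, we get
\[
\tfrac12\|\Delta_t\|_P^2+\tfrac t2\|\Delta_t\|_{P_n}^2\le t\int(\ell_{\be_0}-\ell_{\be_t})\,d\omega\le t\,\DD .
\]
So $\|\Delta_t\|_P^2$ and $\|\Delta_t\|_{P_n}^2$ are both at most $2\DD$.

\smallskip
\emph{Step 2: from the selected features to the others.}
Let $\xi_\g=\int\scal{r_{\be_0}}{\vg}\,d\omega$, and let $(e_\g)$ be the canonical basis of $\R^\G$. In the space $L^2_\Y(P)\oplus L^2_\Y(P_n)\oplus\R^\G\oplus\R$, define
\begin{align*}
\phi(\g,\sigma)&=(\sigma\vg,\ \sigma\vg,\ \sigma e_\g,\ 1),\\
u_t&=\bigl((1-t)\dot f-\Delta_t,\ t\dot f+\Delta_t,\ \mu\dot\be,\ \dot M\bigr).
\end{align*}
Then $\|\phi(\g,\sigma)\|\le2$, and \eqref{eq:Tdot} reads
\[
\dot T_\g=\sigma_\g\xi_\g-\scal{\phi_\g}{u_t}.
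\]
Since $\|\dot\be\|_H^2=\|\dot f\|_{P_t}^2+\mu\|\dot\be\|_2^2+\dot M^2$ and $\mu\le1$, Step 1 gives $\|u_t\|^2\le2\|\dot\be\|_H^2+8\DD$. Hence
\begin{equation}\label{eq:u}
\int_0^1\E\|u_t\|^2\,dt\le CK/n .
\end{equation}
For $\g\in S$ we have $\dot T_\g=0$, so that $|\scal{\phi_\g}{u_t}|=|\xi_\g|$. Apply Lemma~\ref{lem:pac} to $u=\sqrt n\,u_t$, conditionally on the sample. With $Q_\g$ as in Proposition~\ref{prop:one}, we find
\begin{equation}\label{eq:speed}
\E\sum_{\g\in\G}a_\g|\dot T_\g|\le C\,\E\sum_{\g\in\G}Q_\g|\xi_\g|+\frac{CK}{\sqrt n}+C\sqrt n\;\E\|u_t\|^2 .
\end{equation}

\smallskip
\emph{Step 3: selection does not inflate the noise.}
Condition on the weights. Then $\xi_\g=\frac1n\sum_i\psi(Z_i)$ for a fixed centered function $\psi$ with $|\psi|\le8$. Let $\vartheta(x)=\max(-1,\min(1,\sqrt n\,x))$, so that $|x|\le x\vartheta(x)+n^{-1/2}$. The variable $Q_\g^{(i)}\vartheta(\xi_\g^{(i)})$ is independent of $Z_i$, and $|\xi_\g-\xi_\g^{(i)}|\le8/n$. Therefore
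\begin{align*}
\E[Q_\g\,\xi_\g\,\vartheta(\xi_\g)]
&=\frac1n\sum_{i=1}^n\E\Bigl[\psi(Z_i)\bigl(Q_\g\vartheta(\xi_\g)-Q_\g^{(i)}\vartheta(\xi_\g^{(i)})\bigr)\Bigr]\\
&\le\frac8n\sum_{i=1}^n\E|Q_\g-Q_\g^{(i)}|+\frac{64}{\sqrt n}\,\E Q_\g .
\end{align*}
Average over the weights and sum over $\g$. Since $\sum_\g Q_\g=N$, the bounds \eqref{eq:o1} and \eqref{eq:m2} give
\begin{equation}\label{eq:noise}
\E\sum_{\g\in\G}Q_\g|\xi_\g|\le\frac{CK}{n\tau}+\frac{CK}{\sqrt n}\le\frac{CK}{\sqrt n}.
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
Integrate \eqref{eq:speed} in $t$, and use \eqref{eq:u} and \eqref{eq:noise}. The length of the segment satisfies $\E\LL\le C\rho K$. By \eqref{eq:flip}, $K\le k_\la+C\rho K$, and so $K\le2k_\la$ when $\rho$ is small. Together with \eqref{eq:m1} this proves \eqref{eq:sparse}. Another use of \eqref{eq:flip} proves \eqref{eq:sign}.

Next, $\|\dot\be\|_2\le(\Tr H^{-1})^{1/2}\|\dot\be\|_H$. The Cauchy--Schwarz inequality, \eqref{eq:m1} and \eqref{eq:energy} give $\E\|\be_1-\be_0\|_2\le C\sqrt{K/(n\tau)}$. The Efron--Stein inequality, applied conditionally on the weights, and \eqref{eq:o2} give
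\[
\E\|\be_1-\tilde\be_1\|_2^2\le\sum_{i=1}^n\E\|\be_1-\be_1^{(i)}\|_2^2\le\frac C{n\tau}.
\]
The support of $\be_1-\tilde\be_1$ has expected size at most $2K$. Hence $\E\|\be_1-\tilde\be_1\|_1\le C\sqrt{K/(n\tau)}$, and \eqref{eq:coef} follows.

Finally, $J_{P_n}(\be_1)\le J_{P_n}(\be)$ and \eqref{eq:o3} imply $\E J_P(\be_1)\le\E J_P(\be)+CK/n$. Subtracting the risk of $f^*$ gives \eqref{eq:oracle}.
\end{proof}

\begin{remark}\label{rem:p}
Jensen's inequality gives $\E w_\g\le v_\g+\log(2+1/\pi_\g)$. Take $p\ge2$ features, $v_\g=0$, $\pi_\g=1/p$, $R=1$ and $\eps\le1$. Given $\alpha\in(0,1]$, let $\la$ be a small multiple of $\alpha/\log p$, and suppose that $n\ge C(\log p/\alpha)^2$. By \eqref{eq:oracle}, the expected risk of $f_{\est}$ is within $\alpha$ of the best risk over the unit $\ell_1$-ball. Moreover $\|\est\|_1\le2$, $k_\la\le C\log p/\alpha$, and
\[
\frac{\E\,d(\est,\mir)}{k_\la}+\E\|\est-\tilde\be^\la_n\|_1\le\frac{C\log p}{\alpha\sqrt n},
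\qquad
\Pb(\sgn\est\ne\sgn\mir)\le\frac{C\log^2p}{\alpha^2\sqrt n}.
\]
\end{remark}

\begin{remark}
The set $\supp\mir$ is independent of the sample. So a confidence procedure that is valid for every fixed set of variables can be applied to $\supp\est$, on the same data. Its coverage, averaged over the weights, drops by at most the probability in \eqref{eq:sign}.
\end{remark}

We now remove the cap. The second part of the next result also gives consistency for the elastic-net representation, in probability, without the summability assumption of \cite{DDR} and including the case $\eps=0$.

\begin{corollary}\label{cor:nocap}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold with $|Y|\le1$. Let $\est$ and $\mir$ be defined without the last term of \eqref{eq:functional}.
\begin{enumerate}
\item If $\la\le1$ and $\eps\la\le1$, then $\Pb(\sgn\est\ne\sgn\mir)\le C/(\la^4\sqrt n)$.
\item Fix $\eps\ge0$, and suppose that $f^*=f_{\be^*}$ with $\E p_\eps(\be^*)\le B<\infty$. Almost surely, $p_\eps$ has a unique minimizer $\be^\eps$ among the representations of $f^*$ in $L^2_\Y(P)$. If $\la_n\to0$ and $n\la_n^2\to\infty$, then $\|\be_n^{\la_n}-\be^\eps\|_2\to0$ in probability. If also $n\la_n^4\to\infty$, then $\Pb(\sgn\be_n^{\la_n}\ne\sgn\be^{\la_n})\to0$, uniformly over all dictionaries and distributions with the given $B$.
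\end{enumerate}
\end{corollary}

\begin{proof}
Since $w_\g\ge\log2$, we have $\|\be\|_1\le2p_\eps(\be)$. By \eqref{eq:kkt}, a capped minimizer of norm at most $R$ is also the uncapped one.

(1) Comparison with $\be=0$ shows that every minimizer has $\|\be\|_1\le2/\la$. Apply \eqref{eq:sparse} and \eqref{eq:sign} with $R=2/\la$. If $\la\sqrt n<C_0R$, the claim is trivial for large $C$.

(2) Fix $R\ge\max(1,2B)$. For the capped minimizers, comparison with $\be^*$ and \eqref{eq:oracle} give $\E p_\eps(\mir)\le B$ and $\E p_\eps(\est)\le B+CR^3/(n\la^2)$. By Markov's inequality, both have norm at most $R$ except with probability $4B/R+o(1)$. Apply \eqref{eq:sign} and \eqref{eq:coef}, let $n\to\infty$, and then let $R\to\infty$. This proves the claim about signs, and shows that $\|\be_n^{\la_n}-\be^{\la_n}\|_2\to0$ in probability.

The rest follows the treatment of the approximation error in \cite{DDR}. For every representation $\be$ of $f^*$,
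\[
\|f_{\mir}-f^*\|_P^2+\la p_\eps(\mir)\le\la p_\eps(\be).
\]
Almost surely only finitely many weights lie below any given level, so the sublevel sets of $p_\eps$ are compact in $\ell_1$. Thus $\mir$ stays in a compact set, and each of its limit points as $\la\to0$ is a representation of minimal penalty. Such a representation is almost surely unique, by the concavity argument of Lemma~\ref{lem:red}. Hence $\mir\to\be^\eps$ in $\ell_1$.
\end{proof}

\subsection{Lower bounds}

Here $\Y=\R$. A \emph{procedure} is a bounded measurable function $\hat\be\in\R^p$ of a sample of size $n$ and of a random seed, whose law does not depend on $P$. We write $\hat\be'$ for its value on a second, independent sample. For our estimator, the seed is the family of weights.

The first result shows that the two runs must share some randomness. Topological arguments of this kind were introduced in the study of replicability in \cite{CMY,DPVV}. We use the Knaster--Kuratowski--Mazurkiewicz lemma in the following form. If $F_1,\dots,F_p$ are closed subsets of the probability simplex in $\R^p$, and every point $x$ of the simplex lies in some $F_\g$ with $x_\g>0$, then the $F_\g$ have a common point.

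\begin{theo}\label{thm:top}
For every $p$ there are $p$ features with values in $[0,1]$ and a family of distributions, under each of which $Y=\vg(X)$ for some $\g$, with the following property. Let $n$ be arbitrary, and let $\hat\be$ be a procedure with $\E\|f_{\hat\be}-f^*\|_P^2\le\frac14$ throughout the family. If the two runs use independent seeds, then for some member of the family
\[
\E\sum_{\g\notin\supp\hat\be'}|\hat\be_\g|\ \ge\ \frac12\Bigl(1-\frac{\E|\supp\hat\be|}p\Bigr).
\]
\end{theo}

\begin{proof}
Let $\X=\{0,1\}^p$, let the features be the coordinates, and let $Y=1$. For $x$ in the simplex, let the coordinates of $X$ be independent with means $m_\g=x_\g/\|x\|_\infty$. One of these means is $1$, so $Y$ equals one of the features almost surely.

Put $u_\g(x)=m_\g\,\E|\hat\be_\g|$. This is continuous in $x$, because there are finitely many possible samples. By Jensen's inequality $|1-\sum_\g m_\g\E\hat\be_\g|\le\frac12$, so that $\sum_\g u_\g\ge\frac12$. In particular, a maximal $u_\g(x)$ is positive, which forces $x_\g>0$. The closed sets $F_\g=\{x:u_\g(x)=\max_{\g'}u_{\g'}(x)\}$ therefore have a common point. At that point $\E|\hat\be_\g|\ge u_\g\ge1/(2p)$ for all $\g$. By independence, the left side in the statement equals $\sum_\g\E|\hat\be_\g|\;\Pb(\hat\be'_\g=0)$, and the claim follows.
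\end{proof}

For example, if $\|\hat\be\|_1\le2$ and $\E|\supp\hat\be|\le p/2$, the two supports differ with probability at least $1/8$. Then no set of variables is returned with probability above $15/16$. So no such deterministic procedure is uniformly consistent for selection, however its target is defined.

The second result allows a shared seed. It uses the fingerprinting method, which gives related bounds for exactly replicable algorithms in \cite{Bun}.

\begin{theo}\label{thm:low}
There is an absolute constant $c_0>0$ such that the following holds for $0<\alpha\le1/48$ and $p\ge\alpha^{-2}$. There are $p$ features bounded by $1$ and a family of distributions, each with $|Y|\le1$ and $f^*=f_{\be^*}$ for some $\|\be^*\|_1\le1$, with this property. Let $\hat\be$ be a procedure with $\|\hat\be\|_1\le2$ and $\E\|f_{\hat\be}-f^*\|_P^2\le\alpha$ throughout the family. If the two runs use the same seed, then for some member of the family
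\[
\E\|\hat\be-\hat\be'\|_1\ge c_0\min\Bigl(1,\frac{\log p}{\alpha\sqrt n}\Bigr).
\]
\end{theo}

\begin{proof}
Let $m=\lfloor1/(48\alpha)\rfloor$ and $k=\lfloor\log_2(p/m)\rfloor$. Then $m\ge1/(96\alpha)$ and $k\ge\frac12\log_2p$. Let $X=(j,\sigma)$ be uniform on $\{1,\dots,k\}\times\{\pm1\}^m$. For $\g=(l,v)$, with $l\le m$ and $v\in\{\pm1\}^k$, put $\vg(X)=\sigma_lv_j$. Complete the dictionary with zero features, which we omit from the sums below.

For $y\in\R^{m\times k}$ let $\theta_{lj}=\tanh y_{lj}$, and let $Y=\pm1$ have conditional mean
\[
f^*_y(X)=\frac1{2m}\sum_{l=1}^m\sigma_l\,\theta_{lj}.
\]
Each row $\theta_l$ is a convex combination of sign vectors, so $f^*_y$ has a representation of $\ell_1$-norm $\frac12$. Draw $y$ from the density $\Pi(y)=\prod_{l,j}\frac12\cosh^{-2}y_{lj}$, under which $\theta$ is uniform on $[-1,1]^{m\times k}$. Let $b_\g(y)$ and $s_\g(y)$ be the expectations of $\hat\be_\g$ and $|\hat\be_\g-\hat\be'_\g|$, given $y$ and the seed.

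We have $\E\|f^*_y\|_P^2=1/(12m)\ge4\alpha$. By the Cauchy--Schwarz inequality, accuracy implies $\E\scal{f_{\hat\be}}{f^*_y}_P\ge1/(24m)$. Since $\scal{\vg}{f^*_y}_P=\scal v{\theta_l}/(2mk)$, this says that
\begin{equation}\label{eq:corr}
\sum_{\g=(l,v)}\E\bigl[b_\g(y)\scal v{\theta_l}\bigr]\ge\frac k{12}.
\end{equation}

Let $0<h\le\min(m/\sqrt n,1/k)$, and let $y^\g$ be obtained by adding $hv$ to row $l$ of $y$. The two regression functions are bounded by $\frac12$ and differ by at most $h/(2m)$. So the relative entropy between the laws of the two samples is at most $nh^2/(3m^2)\le\frac13$. By Pinsker's inequality, the minimum of these laws has mass at least $\frac12$. Integrating
\[
|b_\g(y^\g)-b_\g(y)|\le|\hat\be_\g-b_\g(y^\g)|+|\hat\be_\g-b_\g(y)|
\]
against this minimum and using Jensen's inequality, we obtain
\begin{equation}\label{eq:overlap}
|b_\g(y^\g)-b_\g(y)|\le2s_\g(y^\g)+2s_\g(y).
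\end{equation}

The law of $y^\g$ has a density $\Lambda_\g$ with respect to $\Pi$. By Taylor's formula, $|\log\Lambda_\g|\le2hk\le2$ and $|\Lambda_\g-1-2h\scal v{\theta_l}|\le Ch^2k^2$. Take expectations in \eqref{eq:overlap} and sum over $\g$. By \eqref{eq:corr} and $\sum_\g|b_\g|\le2$,
\[
2(1+e^2)\,\E\|\hat\be-\hat\be'\|_1\ \ge\ \sum_\g\E\bigl[b_\g(y)(\Lambda_\g-1)\bigr]\ \ge\ \frac{hk}6-Ch^2k^2 .
\]
Choose $h=\min(m/\sqrt n,c_1/k)$ with a small absolute constant $c_1$. The claimed bound then holds on average over $y$, and hence for some $y$.
\end{proof}

By Remark~\ref{rem:p}, the randomly weighted Lasso and elastic net attain the bound of Theorem~\ref{thm:low} up to a constant whenever $n\ge C(\log p/\alpha)^2$.

We close with the limits of these results. The target $\mir$ depends on the weights, and Theorem~\ref{thm:top} shows that some such dependence cannot be avoided. Its support need not contain every member of a group of correlated features. We have not treated the unbounded noise allowed in \cite{DDR}. Finally, we do not know whether $(\log p/\alpha)^4$ is the optimal sample size for exact selection among all procedures.

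\end{document}
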